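# Phantom Classes in Dynamic Classification by Wavelet Coherence

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Near a change of class, a classifier based on smoothed wavelet coherence can favour a class which is absent.
- For Gaussian signals with finitely many scales and unknown channel powers, we find the largest probability that can be guaranteed, asymptotically, for the classes present.
- For many randomly drawn classes the answer is governed by the density of a graph formed by the selected coefficients.
- With one switch and full coherence matrices, the sharp threshold for avoiding phantoms, for almost every set of classes, is five channels for three classes and six channels for more.
- Voting between sub-windows removes the obstruction.

## Abstract

A dynamic classifier assigns class probabilities to a signal at each time point. When its smoothing window covers a switch between two classes, it may place most of the probability on a third. We ask whether such phantom classes can be avoided by any classifier which sees only the wavelet coherence of that window. We work with Gaussian Multivariate Locally Stationary Wavelet signals having finitely many scales, known class coherences and arbitrary unknown auto-spectra. We determine the largest probability that can be guaranteed for the classes present, in the worst case over auto-spectra, as the window grows. Suppose that there is at most one switch, that all coherences are used, and that a large number $N_c$ of classes is drawn from a positive density. With high probability the best guarantee is of order $1/N_c$ for two or three channels, exactly $1/3$ for four, exactly $1/2$ for five, and $1$ for six or more, whatever the number of scales. These are cases of a result which covers any selection of coefficients and any fixed number of classes in the window.

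**Keywords:** Wavelets; Local stationarity; Coherence; Dynamic classification; Identifiability.

## 1 Introduction

This paper concerns the supervised classification of a multivariate signal close to the times at which its class changes. Most work on nonstationary signals gives one label to a whole recording, see for example [3, 5, 12]. Park, Eckley and Ombao [11] instead allow the label to change. They estimate the wavelet coherence in a moving window, retain a set of discriminative coefficients, and convert these to class probabilities using a Gaussian likelihood. An online version is developed in [15]. Coherence is attractive here because it does not depend on the local power of the channels.

Our motivation is a detail of the accelerometer study in [11]. On one route the participant leaves a corridor and climbs the stairs. Around that moment the method gives its highest probability to the remaining activity, descending the stairs. We call a class reported in this way a *phantom*. The consistency results of [11] do not cover this situation, since they take the estimated coherence to be centred on that of a single class. It is natural to ask whether a better use of the same coherence estimate would remove phantoms.

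Errors at boundaries are familiar in activity recognition [14] and in medical imaging, where one voxel may contain two tissues [6]. Coherence has an additional difficulty. The spectrum is smoothed first and normalised afterwards, so the channel powers, which cancel within a class, do not cancel across a switch. Each channel acquires its own mixing proportion. With $P$ channels at one scale, a switch can therefore produce a $P$-parameter family of coherence matrices, and the families belonging to different pairs of classes may meet.

We determine what this costs for Gaussian signals with finitely many scales and unknown auto-spectra. Regard the selected coefficients as the edges of a graph, and let $\delta$ be the largest ratio of edges to nodes in any subgraph. Suppose that a window contains at most $m$ classes and that $\delta>m-1$. For almost every set of classes we show that probability

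$$1\Big/\Big\lfloor \frac{\delta}{\delta-m+1}\Big\rfloor$$

can be guaranteed asymptotically for the classes present. For a large set of classes drawn from a positive density, with high probability no classifier based on the window's coherence can guarantee more. If $\delta\le m-1$, the best guarantee for such a set is within a constant factor of guessing.

We know of no earlier result of this kind for coherence. The nearest mathematical precedent is the identifiable parent property of codes [4], where one parent must be recovered from a word assembled from two codewords. Our criterion for avoiding phantoms is its continuous analogue. The achievability proof counts dimensions, as in generic phase retrieval [1]. Most of the work lies in showing that the count is sharp for every graph. For this we use Rado's theorem [13], in the spirit of the matroid methods of rigidity theory [7].

Section 2 recalls the model and estimator. Section 3 contains our results and a simple remedy, Section 4 gives worked examples, and Section 5 discusses what remains open. Proofs are in the Appendix.

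## 2 The Multivariate Locally Stationary Wavelet Model

We use the model of [10], which extends that of [9], in the class-switching form of [11]. Throughout, the number of scales $J$ and the number of channels $P\ge2$ are fixed, and

$$\mathbf X_t=\sum_{j=1}^J\sum_k \mathbf V_{j,k}\,\psi_{j,t-k}\,\mathbf z_{j,k}. \tag{1}$$

Here the $\psi_j$ are discrete Daubechies wavelets and the $\mathbf z_{j,k}$ are independent standard Gaussian vectors. The Local Wavelet Spectral matrix is $\mathbf S_{j,k}=\mathbf V_{j,k}\mathbf V_{j,k}^\top$. Its diagonal entries are the *auto-spectra*, and the corresponding correlation matrix is the *coherence*.

A class $c$ is specified by positive definite coherence matrices $\boldsymbol\rho^{(c)}_1,\dots,\boldsymbol\rho^{(c)}_J$. A *system* is a list of $N_c$ classes, and is assumed known. Systems form an open subset of a Euclidean space, and "almost every" refers to Lebesgue measure.

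We place the time to be classified at the origin and use a window of $n=2M+1$ locations. With $\mathbf d_{l,k}=\sum_t\mathbf X_t\psi_{l,t-k}$, the spectral estimate is

$$\widehat{\mathbf S}_j=\sum_{l=1}^J(\mathbf A^{-1})_{jl}\,\bar{\mathbf I}_l,\qquad \bar{\mathbf I}_l=\frac1n\sum_{|k|\le M}\mathbf d_{l,k}\mathbf d_{l,k}^\top . \tag{2}$$

The matrix $\mathbf A$ is the Gram matrix of the first $J$ autocorrelation wavelets. These have strictly increasing supports, so they are linearly independent and $\mathbf A$ is invertible.

As in [11], classification uses a fixed non-empty set $\mathcal M$ of indices $e=(j,p,q)$ with $p<q$. We write $\rho_{c,e}$ for the coherence of class $c$ at index $e$. We write $\widehat{\mathbf y}\in\mathbb R^{\mathcal M}$ for the coherences computed from (2), with $\widehat{\mathbf y}=\mathbf 0$ if an estimated auto-spectrum is not positive.

## 3 Classification Near a Switch

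We first describe the limit of $\widehat{\mathbf y}$ in a window containing several classes. We then express the best possible performance in terms of these limits, and evaluate it.

It is helpful to view $\mathcal M$ as a graph. The nodes are the pairs $u=(j,p)$, and the index $(j,p,q)$ is an edge joining $(j,p)$ to $(j,q)$. Thus each node carries an auto-spectrum and each edge carries a coherence.

### 3.1 Transition Sets

Fix $m\ge2$, the largest number of classes in a window. The case $m=2$ corresponds to at most one switch. A *scenario* consists of a set $B$ of between $1$ and $m$ classes, proportions $\lambda_a>0$ summing to one, and auto-spectra $s_{a,u}>0$, for $a\in B$.

The classes in $B$ occupy consecutive stretches of the window, in some order, with lengths $\lambda_an+O(1)$. The first and last stretches continue beyond the window. On the stretch of class $a$ the spectrum is constant, with the coherences of that class and auto-spectra $s_{a,u}$. The scenario is unknown to the classifier and stays fixed as $M\to\infty$.

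Define weights $w_{a,u}$ and a vector $\mathbf f_B(w)\in\mathbb R^{\mathcal M}$ by

$$w_{a,u}=\frac{\lambda_as_{a,u}}{\sum_{b\in B}\lambda_bs_{b,u}},\qquad f_{B,e}(w)=\sum_{a\in B}\sqrt{w_{a,u}w_{a,v}}\;\rho_{a,e}\quad\text{for } e=uv. \tag{3}$$

**Proposition 1** *In every scenario, $\sqrt n\,\{\widehat{\mathbf y}-\mathbf f_B(w)\}$ converges in total variation to a centred Gaussian vector with nonsingular covariance.*

**Proof:** See Appendix.

Every array of positive weights with $\sum_{a\in B}w_{a,u}=1$ at each node comes from some scenario. We call the set of all resulting vectors $\mathbf f_B(w)$ the *transition set* $\mathcal T(B)$. For a single class it is one point. For $B=\{a,b\}$, writing $w_{a,u}=\cos^2\theta_u$ with $0<\theta_u<\pi/2$ gives

$$f_{B,e}=\rho_{a,e}\cos\theta_u\cos\theta_v+\rho_{b,e}\sin\theta_u\sin\theta_v. \tag{4}$$

The possible explanations of a vector $\mathbf y$ form the family

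$$\mathcal B(\mathbf y)=\{B:\ 1\le|B|\le m,\ \mathbf y\in\mathcal T(B)\}.$$

### 3.2 The Guaranteed Probability

A *coherence classifier* is any sequence of measurable maps $\pi_M$ from $\widehat{\mathbf y}$ to probability distributions on the classes. It may depend on the system in any way. The rule of [11], once trained, is an example.

We say that a classifier *guarantees* $\gamma$ if, in every scenario and for every $\varepsilon>0$,

$$\Pr\{\pi_M(B\mid\widehat{\mathbf y})\ge\gamma-\varepsilon\}\to1 .$$

This requirement is lenient in one respect: probability placed on any class in the window counts as correct.

**Proposition 2** *The largest value guaranteed by a coherence classifier is*

$$\gamma^*=\min_{\mathbf y:\,\mathcal B(\mathbf y)\neq\emptyset}\ \max_{\pi}\ \min_{B\in\mathcal B(\mathbf y)}\pi(B), \tag{5}$$

*where $\pi$ ranges over probability distributions on the classes.*

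**Proof:** See Appendix.

We call a system *phantom-free* if $\gamma^*=1$. By (5), this means that the members of each non-empty $\mathcal B(\mathbf y)$ have a class in common. When $m=2$ this can fail in only two ways, as in [4]. Either $\mathcal B(\mathbf y)$ contains two disjoint sets, giving $\gamma^*\le1/2$, or it contains all three pairs from three classes, giving $\gamma^*\le2/3$.

### 3.3 The Role of the Selected Coefficients

For a set of edges $F$, let $\nu(F)$ be the number of nodes which it touches. The *density* of $\mathcal M$ is

$$\delta=\max_{\emptyset\ne F\subseteq\mathcal M}|F|/\nu(F).$$

A *random system* has classes drawn independently from a fixed probability density which is positive on the set of all classes. "With high probability" will mean that the probability of failure decays exponentially in $N_c$. Our main result is the following.

**Proposition 3** *Let $m\ge2$ and let $\mathcal M$ have density $\delta$.*

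*(a) Suppose that $\delta>m-1$, and put $\ell=\lfloor\delta/(\delta-m+1)\rfloor$. Then $\gamma^*\ge1/\ell$ for almost every system. If $N_c\ge m\ell$, then $\gamma^*\le1/\ell$ on a non-empty open set of systems. A random system has $\gamma^*=1/\ell$ with high probability.*

*(b) Suppose that $\delta\le m-1$. There is a constant $K$, not depending on $N_c$, such that a random system has $1/N_c\le\gamma^*\le K/N_c$ with high probability.*

*(c) If $N_c\ge2m$, almost every system is phantom-free if and only if $\delta>2(m-1)$.*

*(d) If $\delta>m-1$, then for almost every system, every $B$ and almost every $w$, the only member of $\mathcal B(\mathbf f_B(w))$ is $B$.*

**Proof:** See Appendix.

When all coherences are used, the graph consists of $J$ complete graphs on $P$ nodes and $\delta=(P-1)/2$. The condition in (c) is then $P\ge4m-2$. For $m=2$ we obtain the following values, for any $J$.

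| Channels $P$ | 2 or 3 | 4 | 5 | 6 or more |
|---|---|---|---|---|
| $\gamma^*$ for a random system, with high probability | order $1/N_c$ | $1/3$ | $1/2$ | $1$ |

**Note** The guarantee is a worst case over auto-spectra. Part (d) shows that, with four or five channels and almost every system, the weights giving exact ambiguity form a null set.

### 3.4 Few Classes and Few Channels

For $m=2$, two classes are phantom-free whenever their selected coherences differ, and Proposition 3(c) covers four or more. Three classes have their own threshold.

**Proposition 4** *Let $m=2$ and $N_c=3$. If $\delta>3/2$, almost every system is phantom-free. When all coherences are used, almost every system is phantom-free if and only if $P\ge5$.*

**Proof:** See Appendix.

With very few channels we can also say how many classes a well-chosen system can contain.

**Proposition 5** *Let $m=2$, let all coherences be used, and suppose that no class coherence is zero.*

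*(a) If $P=2$, no system of three or more classes is phantom-free, whatever the number of scales.*

*(b) If $P=3$ and $J=1$, consider systems in which no two classes have the same coherence on any edge. The largest phantom-free system of this kind has exactly four classes.*

**Proof:** See Appendix.

### 3.5 Removing Phantoms

These limits arise from reducing the window to a single coherence estimate. They disappear if parts of the window are normalised separately, an idea familiar from edge-preserving smoothing [8].

> **Input:** The signal, the class coherences, $\mathcal M$ and $m$.
>
> 1. Divide the window into $m^2$ consecutive blocks of equal length, up to rounding.
> 2. **for** each block **do**: estimate the coherence from that block, and vote for the class nearest in Euclidean distance on $\mathcal M$.
>
> **Output:** Probability one on a class with the most votes.
>
> **Algorithm 1:** Block voting.

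**Proposition 6** *If the classes have distinct coherence vectors on $\mathcal M$, then in every scenario Algorithm 1 selects a class in $B$ with probability tending to one.*

**Proof:** See Appendix.

## 4 Worked Examples

The following examples are exact calculations with $m=2$.

### 4.1 Example with the Gaussian Likelihood

The rule of [11] can produce phantoms even when they are avoidable. Let all auto-spectra equal one. Suppose that training is ideal, so that the rule uses the limiting mean $\boldsymbol\mu_c$ and covariance $\boldsymbol\Omega_c/n$ of $\tanh^{-1}\widehat{\mathbf y}$ within class $c$. Put

$$q_c(\mathbf y)=(\tanh^{-1}\mathbf y-\boldsymbol\mu_c)^\top\boldsymbol\Omega_c^{-1}(\tanh^{-1}\mathbf y-\boldsymbol\mu_c).$$

The odds of class $a$ against class $c$ are a constant times $\exp[-n\{q_a(\widehat{\mathbf y})-q_c(\widehat{\mathbf y})\}/2]$.

Let classes 1 and 2 differ on $\mathcal M$ and let class 3 be their average. For a switch from 1 to 2 at the centre of the window, the limit $\mathbf y$ has $q_3(\mathbf y)=0<\min\{q_1(\mathbf y),q_2(\mathbf y)\}$. The total probability given to the two true classes therefore tends to zero.

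By (6) below, $\boldsymbol\Omega_c$ is continuous in the class, so $q_3<\min(q_1,q_2)$ persists for nearby systems and switch positions. Hence, for any $\mathcal M$, this rule fails on an open set of systems, over a period proportional to $M$.

### 4.2 Example with Three Classes

Take the three correlation matrices of [11, Section 4.3] as the class coherences at every scale, and use all coherences. On the channel pairs $(12,13,23)$ the classes are

$$(0.4,\,0.6,\,0),\qquad(-0.4,\,-0.6,\,0),\qquad(0.4,\,-0.6,\,0).$$

Equation (4) gives the following.

| Switch | Coherence 12 | Coherence 13 | Angles $(\theta_1,\theta_2,\theta_3)$ |
|---|---|---|---|
| 1 to 2 | $0.4\cos(\theta_1+\theta_2)$ | $0.6\cos(\theta_1+\theta_3)$ | $(45^\circ,15^\circ,75^\circ)$ |
| 1 to 3 | $0.4\cos(\theta_1-\theta_2)$ | $0.6\cos(\theta_1+\theta_3)$ | $(75^\circ,15^\circ,45^\circ)$ |
| 2 to 3 | $-0.4\cos(\theta_1+\theta_2)$ | $-0.6\cos(\theta_1-\theta_3)$ | $(75^\circ,45^\circ,15^\circ)$ |

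At the listed angles all three switches give $(0.2,-0.3,0)$. For a central switch, these angles correspond to multiplying the channel amplitudes by $1$ or $2\pm\sqrt3$.

No class lies in the transition set of the other two. Indeed, coherence 12 is less than $0.4$ in the first row and positive in the second, while coherence 13 is negative in the third. Hence $\gamma^*=2/3$.

### 4.3 Example with Selected Coefficients

Let $N_c\ge4$. Any thirteen coefficients among six channels at one scale have density at least $13/6>2$, and so make almost every system phantom-free. No twelve coefficients do so, since a subgraph with more than twice as many edges as nodes needs at least six nodes. Nor do all $10J$ coefficients of a five-channel signal, however large $J$ is. This property depends on how the coefficients are arranged, which a ranking by individual discrepancy does not take into account.

## 5 Discussion and Future Work

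We have found the best asymptotic guarantee available from the coherence of one window, and evaluated it for large random systems and any selection of coefficients. The unknown auto-spectra are essential. If they are fixed and known for each class, a transition set has at most $m-1$ parameters, and the counting argument in the Appendix makes almost every system phantom-free once $|\mathcal M|>2(m-1)$. We have not reanalysed the accelerometer data of [11], and do not claim to have identified the cause of the error seen there.

Several questions remain open. For three classes we have not shown that $\delta>3/2$ is necessary for a general graph. With four or five channels at one scale, we do not know whether specially designed phantom-free systems can be arbitrarily large. It would also be useful to treat changes of power which are bounded or shared between scales, and to obtain finite-sample bounds.

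## References

[1] Balan, R., Casazza, P., and Edidin, D. On signal reconstruction without phase. *Applied and Computational Harmonic Analysis 20* (2006), 345–356.

[2] Chung, F. R. K., Graham, R. L., Frankl, P., and Shearer, J. B. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A 43* (1986), 23–37.

[3] Fryzlewicz, P., and Ombao, H. Consistent classification of nonstationary time series using stochastic wavelet representations. *Journal of the American Statistical Association 104* (2009), 299–312.

[4] Hollmann, H. D. L., van Lint, J. H., Linnartz, J.-P., and Tolhuizen, L. M. G. M. On codes with the identifiable parent property. *Journal of Combinatorial Theory, Series A 82* (1998), 121–133.

[5] Krzemieniewska, K., Eckley, I. A., and Fearnhead, P. Classification of non-stationary time series. *Stat 3* (2014), 144–157.

[6] Laidlaw, D. H., Fleischer, K. W., and Barr, A. H. Partial-volume Bayesian classification of material mixtures in MR volume data using voxel histograms. *IEEE Transactions on Medical Imaging 17* (1998), 74–86.

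[7] Lovász, L., and Yemini, Y. On generic rigidity in the plane. *SIAM Journal on Algebraic and Discrete Methods 3* (1982), 91–98.

[8] McDonald, J. A., and Owen, A. B. Smoothing with split linear fits. *Technometrics 28* (1986), 195–208.

[9] Nason, G. P., von Sachs, R., and Kroisandt, G. Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum. *Journal of the Royal Statistical Society, Series B 62* (2000), 271–292.

[10] Park, T., Eckley, I. A., and Ombao, H. C. Estimating time-evolving partial coherence between signals via multivariate locally stationary wavelet processes. *IEEE Transactions on Signal Processing 62* (2014), 5240–5250.

[11] Park, T., Eckley, I. A., and Ombao, H. C. Dynamic classification using multivariate locally stationary wavelet processes. *Signal Processing* (2018), doi:10.1016/j.sigpro.2018.01.005.

[12] Qian, C., Ding, X., and Li, L. Structural classification of locally stationary time series based on second-order characteristics. arXiv:2507.04237 (2025).

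[13] Rado, R. A theorem on independence relations. *Quarterly Journal of Mathematics 13* (1942), 83–89.

[14] Reyes-Ortiz, J.-L., Oneto, L., Samà, A., Parra, X., and Anguita, D. Transition-aware human activity recognition using smartphones. *Neurocomputing 171* (2016), 754–767.

[15] Wilson, R. E., Eckley, I. A., Nunes, M. A., and Park, T. Dynamic detection of anomalous regions within distributed acoustic sensing data streams using locally stationary wavelet time series. *Data Mining and Knowledge Discovery 33* (2019), 748–772.

## Appendix

### Proof of Proposition 1

**Mean and variance.** Each $\mathbf d_{l,k}$ involves only the innovations within a fixed distance of $k$. Apart from $O(1)$ locations near the switches, the coefficients are therefore those of a stationary process. Hence

$$E\widehat{\mathbf S}_j=\bar{\mathbf S}_j+O(n^{-1}),\qquad\bar{\mathbf S}_j=\sum_{a\in B}\lambda_a\mathbf S_j^{(a)},$$

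where $\mathbf S_j^{(a)}$ is the spectrum on the stretch of class $a$. The selected coherences of $\bar{\mathbf S}$ are given by (3).

For symmetric matrices $\mathbf H=(\mathbf H_1,\dots,\mathbf H_J)$, let $Q=\sqrt n\sum_l\operatorname{tr}\{\mathbf H_l(\bar{\mathbf I}_l-E\bar{\mathbf I}_l)\}$. Put

$$\mathbf h(\omega)=\sum_l|\hat\psi_l(\omega)|^2\mathbf H_l,\qquad\mathbf G_a(\omega)=\sum_j|\hat\psi_j(\omega)|^2\mathbf S_j^{(a)},$$

where $\hat\psi_l(\omega)=\sum_t\psi_{l,t}e^{-i\omega t}$. The Gaussian fourth-moment formula and Parseval's identity give

$$\operatorname{var}Q\to\sum_{a\in B}\frac{\lambda_a}{\pi}\int_{-\pi}^{\pi}\big\|\mathbf G_a^{1/2}\mathbf h\,\mathbf G_a^{1/2}\big\|_F^2\,d\omega. \tag{6}$$

The matrix $\mathbf G_a$ is positive definite except at finitely many frequencies. If $\mathbf H\ne0$, then $\mathbf h$ is a non-zero trigonometric polynomial, by independence of the autocorrelation wavelets. So the limit in (6) is a positive definite form in $\mathbf H$.

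**Convergence of densities.** Diagonalise $Q$ as $\sum_i\kappa_i(Z_i^2-1)$, with $Z_i$ independent standard Gaussian variables. The covariance matrix of the coefficients is banded with bounded entries. Together with (6), this gives constants $c_1,c_2>0$ such that, for all large $n$ and all $\mathbf H$,

$$\max_i\kappa_i^2\le c_1\|\mathbf H\|^2/n,\qquad\sum_i\kappa_i^2\ge c_2\|\mathbf H\|^2 .$$

The first bound and (6) imply that $Ee^{iQ}$ converges to the Gaussian characteristic function. By concavity of the logarithm,

$$|Ee^{iQ}|=\prod_i(1+4\kappa_i^2)^{-1/4}\le\big(1+4c_1\|\mathbf H\|^2/n\big)^{-c_2n/(4c_1)}.$$

The right side decreases with $n$ and is integrable in $\mathbf H$ for large $n$. By dominated convergence and Fourier inversion, the density of $\sqrt n(\bar{\mathbf I}-E\bar{\mathbf I})$ converges uniformly to a nonsingular centred Gaussian density. The same is then true of $\sqrt n(\widehat{\mathbf S}-\bar{\mathbf S})$.

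The map from spectra to auto-spectra and coherences is a diffeomorphism near $\bar{\mathbf S}$. The change of variables formula gives pointwise convergence of the rescaled densities in these coordinates, and Scheffé's lemma gives convergence in total variation. Taking the marginal on $\mathcal M$ completes the proof. □

### Proof of Proposition 2

**Upper bound.** Suppose that $\pi_M$ guarantees $\gamma$. Fix $\mathbf y$, and for each $B\in\mathcal B(\mathbf y)$ choose a scenario with class set $B$ and limit $\mathbf y$. Nonsingular Gaussian laws are mutually absolutely continuous. By Proposition 1, a sequence of events determined by $\widehat{\mathbf y}$ whose probability tends to one in one of these scenarios therefore has the same property in all of them.

For large $M$ there is thus a value of $\widehat{\mathbf y}$ at which $\pi_M(B\mid\widehat{\mathbf y})\ge\gamma-\varepsilon$ for every $B\in\mathcal B(\mathbf y)$. Since $\mathbf y$ and $\varepsilon$ are arbitrary, $\gamma\le\gamma^*$.

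**Attainment.** For an integer $r\ge m$, let $\mathcal T_r(B)$ be the compact subset of $\mathcal T(B)$ obtained from weights which are all at least $1/r$. There are finitely many sets $B$. By compactness there is $\varepsilon_r>0$ such that any collection of the $\mathcal T_r(B)$, all within distance $\varepsilon_r$ of one point, has a common point. Choose $r_M\to\infty$ so slowly that $\varepsilon_{r_M}\ge M^{-1/4}$ for large $M$, and let

$$\widehat{\mathcal B}=\{B:\operatorname{dist}(\widehat{\mathbf y},\mathcal T_{r_M}(B))\le M^{-1/4}\}.$$

For large $M$ this family is contained in some $\mathcal B(\mathbf y)$. We can therefore output a distribution, depending only on $\widehat{\mathcal B}$, which gives at least $\gamma^*$ to each of its members. By Proposition 1, the true set is a member with probability tending to one. □

### Proof of Proposition 3

We repeatedly use the following counting argument. Suppose that, on a set of systems, $r$ of the coordinates are a smooth function of the other coordinates and of fewer than $r$ further parameters. Then the set lies in a smooth image of a manifold of lower dimension, and is null.

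**The lower bound in (a).** Choose $F\subseteq\mathcal M$ with $|F|=\delta\,\nu(F)$. Suppose that, for some $\mathbf y$, no set of at most $\ell$ classes meets every member of $\mathcal B(\mathbf y)$. We can then choose successively $B_1,\dots,B_{\ell+1}\in\mathcal B(\mathbf y)$ and $a_i\in B_i$ such that $B_i$ contains none of $a_1,\dots,a_{i-1}$.

For each $e\in F$, solve the equations $f_{B_i,e}=y_e$ for $\rho_{a_i,e}$ in the order $i=\ell+1,\dots,1$. This is possible because all weights are positive. It expresses $(\ell+1)|F|$ coordinates as smooth functions of the other coordinates, the values $y_e$ on $F$, and the weights at the nodes of $F$. The number of further parameters is at most

$$|F|+(\ell+1)(m-1)\nu(F)<(\ell+1)|F|,$$

where the inequality is equivalent to $\ell+1>\delta/(\delta-m+1)$. There are finitely many choices of the $B_i$ and $a_i$, so such systems form a null set.

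For every other system, each $\mathcal B(\mathbf y)$ has all its members met by a set of at most $\ell$ classes. The uniform distribution on that set gives $\gamma^*\ge1/\ell$.

**A transversality lemma.** The upper bounds rest on the following result.

**Lemma 1** *Let $g\ge2$ satisfy $(g-1)\delta\le g(m-1)$, and let $B_1,\dots,B_g$ be disjoint sets of $m$ classes. Let $w$ collect the weights for all these sets, and define*

$$\Phi_{i,e}(\mathbf y,w)=f_{B_i,e}(w)-y_e,\qquad1\le i\le g,\ e\in\mathcal M .$$

*There is a system, and a zero of $\Phi$ for that system, at which the derivative of $\Phi$ with respect to $(\mathbf y,w)$ is surjective.*

*Step 1: reduction to a rank condition.* At given weights $w$, use tangent coordinates $\dot y_e$ and $\eta_{a,u}=\dot w_{a,u}/(2w_{a,u})$. The only constraints are

$$\sum_{a\in B_i}w_{a,u}\eta_{a,u}=0\quad\text{for all } i,u. \tag{7}$$

For $e=uv$ define the linear form $L_{a,e}=\eta_{a,u}+\eta_{a,v}-\dot y_e$ on this tangent space.

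Suppose that we can choose one class $a(i,e)\in B_i$ for each $(i,e)$ so that the forms $L_{a(i,e),e}$ are linearly independent. Set $\rho_{a,e}=(w_{a,u}w_{a,v})^{-1/2}$ for the chosen classes, set every other coherence to zero, and take all $y_e=1$. Then $\Phi=0$ and $d\Phi_{i,e}=L_{a(i,e),e}$, so the derivative is surjective. Multiplying $\mathbf y$ and all off-diagonal coherences by a small positive constant preserves both properties and makes the coherence matrices positive definite.

Rado's theorem [13] states that a finite family of finite sets of vectors has linearly independent representatives if and only if any $r$ of the sets together span a space of dimension at least $r$. For a set $R$ of pairs $(i,e)$, let $\operatorname{rk}R$ be the dimension of the span of $\{L_{a,e}:(i,e)\in R,\ a\in B_i\}$. It suffices to find $w$ for which $\operatorname{rk}R\ge|R|$ for all $R$.

*Step 2: a minimal violation.* Write $F_i=\{e:(i,e)\in R\}$ and $F_0=\bigcup_{i\ge1}F_i$. Call $R$ *reduced* if

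(i) each edge of $F_0$ belongs to at least two of $F_1,\dots,F_g$;

(ii) for each $i\ge1$, every node touched by $F_i$ has degree at least $m$ in $F_i$.

For any $w$, a minimal set with $\operatorname{rk}R<|R|$ is reduced. If an edge $e$ belongs to only one $F_i$, deleting $(i,e)$ removes every occurrence of $\dot y_e$ and lowers the rank by at least one. If a node $u$ has degree between $1$ and $m-1$ in $F_i$, delete the pairs $(i,e)$ with $e$ incident to $u$. This removes every occurrence of the $(m-1)$-dimensional variable $(\eta_{a,u})_{a\in B_i}$. Restricted to that variable, the deleted forms span all linear forms, so the rank falls by at least $m-1$. Either deletion would leave a smaller violation.

*Step 3: the common kernel.* Let $R$ be reduced. Its forms involve a space of variables of dimension

$$D=|F_0|+(m-1)\sum_{i\ge1}\nu(F_i).$$

We show that, for almost every $w$, they vanish together only at the origin of this space. By a *component* we mean a connected component of one of $F_1,\dots,F_g$, labelled by its index $i$.

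Suppose that all the forms vanish, and fix a reference class $b_i\in B_i$. For $a\in B_i$, the difference $\eta_{a,u}-\eta_{b_i,u}$ changes sign along every edge of $F_i$. On a component which is not bipartite it must be zero. By (7), $\eta$ then vanishes on that component, and so does $\dot y$.

On a bipartite component $C$, let $\sigma_u=\pm1$ mark the two sides. There is a vector $\boldsymbol\beta_C\in\mathbb R^{m-1}$ with $\eta_{a,u}-\eta_{b_i,u}=\sigma_u\beta_{C,a}$ for $a\ne b_i$. By (7), $\eta_{b_i,u}=-\sigma_u\phi_C(u)$, where

$$\phi_C(u)=\sum_{a\in B_i\setminus\{b_i\}}\beta_{C,a}w_{a,u}. \tag{8}$$

Consequently

$$\dot y_{uv}=\sigma_u\{\phi_C(v)-\phi_C(u)\}\quad\text{on the edges of } C. \tag{9}$$

Thus a non-zero kernel vector has $\boldsymbol\beta_C\ne\mathbf 0$ for exactly the members of some non-empty set $\mathcal C$ of bipartite components.

*Step 4: excluding a kernel.* Fix $\mathcal C$. Let $Z$ be the space of all families $(\phi_C)_{C\in\mathcal C}$, where $\phi_C$ is a real function on the nodes of $C$, taken modulo constants. By (ii), each side of a bipartite component has at least $m$ nodes, so

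$$\dim Z=\sum_{C\in\mathcal C}\{\nu(C)-1\}\ge(2m-1)|\mathcal C|.$$

Let $Y\subseteq Z$ consist of the families for which some $\dot y\in\mathbb R^{F_0}$ satisfies (9) on every $C\in\mathcal C$ and vanishes on every other component. This subspace depends on neither $w$ nor $\boldsymbol\beta$. On $Y$, the family and the vector $\dot y$ determine each other.

We bound $\dim Y$ by a linear form of Shearer's inequality [2]. Choose $\dim Y$ edges whose coordinates $\dot y_e$ are linearly independent on $Y$. By (i), each lies in at least two components. These belong to $\mathcal C$, since the coordinate is not identically zero. By (9), a component $C$ contains at most $\nu(C)-1$ of the chosen edges. Hence $2\dim Y\le\dim Z$, and

$$\operatorname{codim}Y\ge\tfrac12\dim Z>(m-1)|\mathcal C|. \tag{10}$$

Take the $w_{a,u}$ with $a$ not a reference class as free coordinates for the weights. Different components use disjoint sets of these coordinates. When every $\boldsymbol\beta_C$ is non-zero, (8) is therefore a surjective linear map from these coordinates to $Z$. The pairs $(\boldsymbol\beta,w)$ sent into $Y$ thus form a manifold of codimension $\operatorname{codim}Y$. Since $\boldsymbol\beta$ has $(m-1)|\mathcal C|$ coordinates, (10) shows that the projection of this manifold to the weights is null.

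Choose $w$ outside these null sets, for the finitely many choices of $R$ and $\mathcal C$. Then every reduced $R$ has rank $D$. Now $|F_0|\ge|R|/g$, while the hypothesis of the lemma gives $(m-1)\nu(F_i)\ge(g-1)|F_i|/g$. Therefore

$$\operatorname{rk}R=D\ge\frac{|R|}{g}+\frac{g-1}{g}|R|=|R|.$$

By Step 2 there is no violation, and the lemma follows. □

**The upper bound in (a).** There is nothing to prove if $\ell=1$. Otherwise Lemma 1 applies with $g=\ell$. By the implicit function theorem, there is a non-empty open set of lists of $m\ell$ classes for which $\ell$ disjoint sets belong to a single $\mathcal B(\mathbf y)$. Any system containing such a list has $\gamma^*\le1/\ell$.

A random system contains $\lfloor N_c/(m\ell)\rfloor$ independent lists, each of which lies in this open set with the same positive probability. With the lower bound, this proves (a).

**Part (b).** The uniform distribution gives $\gamma^*\ge1/N_c$. Since $\delta\le m-1$, Lemma 1 applies with $g=|\mathcal M|+1$. Let $U_i$ be the range of the derivative of $\mathbf f_{B_i}$ at the point which it supplies. Surjectivity of $d\Phi$ implies that the natural map $\mathbb R^{\mathcal M}\to\bigoplus_i\mathbb R^{\mathcal M}/U_i$ is onto. Hence $U_i=\mathbb R^{\mathcal M}$ for some $i$.

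By the implicit function theorem, there is then a fixed $\mathbf y$ which belongs to the transition set of every list of $m$ classes in some non-empty open set. Divide a random system into $\lfloor N_c/m\rfloor$ disjoint lists. The number lying in this open set is binomial with a fixed positive success probability. For a suitable $K$ it is at least $N_c/K$ with high probability, and then $\gamma^*\le K/N_c$.

**Part (c).** If $\delta>2(m-1)$, then $\ell=1$ and (a) applies. Otherwise Lemma 1 with $g=2$ gives a non-empty open set on which $\gamma^*\le1/2$.

**Part (d).** Fix $B$, its weights $w$, and a set $B'\ne B$ of at most $m$ classes. Choose a class $a$ belonging to exactly one of the two sets, and take $F$ with $|F|=\delta\,\nu(F)$. If $\mathbf f_B(w)\in\mathcal T(B')$, the $|F|$ coordinates $\rho_{a,e}$, $e\in F$, are smooth functions of the other coordinates and at most $(m-1)\nu(F)<|F|$ weights. Such systems form a null set for each $w$. Fubini's theorem completes the proof. □

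### Proof of Proposition 4

**Sufficiency.** Take $F$ with $|F|>\tfrac32\nu(F)$. If $\mathcal B(\mathbf y)$ contains two disjoint sets, one of them is a singleton. Then $2|F|$ coordinates are smooth functions of the others and at most $|F|+\nu(F)$ parameters, so these systems form a null set.

If $\mathcal B(\mathbf y)$ contains all three pairs, each edge gives three linear equations in $(\rho_{1,e},\rho_{2,e},\rho_{3,e})$. Index the equations by the omitted class. Their matrix has zero diagonal and positive entries elsewhere, so its determinant is positive. Hence $3|F|$ coordinates are smooth functions of $|F|+3\nu(F)<3|F|$ parameters, and these systems also form a null set. When all coherences are used, $\delta>3/2$ means $P\ge5$.

**Necessity.** It suffices to find an open set of systems, with $P=4$ and one scale, for which the three pairs share a point. The construction can be repeated at each scale, and channels can be deleted.

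Divide the six edges into the three perfect matchings $E_1,E_2,E_3$. Start from the system with $\rho_{a,e}=1/2$ for $e\in E_a$ and $\rho_{a,e}=0$ otherwise. For a pair $\{a,b\}$ with third class $c$, use (4), temporarily allowing all real angles. Put $\theta_u=t_u$ at the two ends of one edge of $E_c$, and $\theta_v=\pi/2-t_v$ at the two ends of the other.

The equations $f_{\{a,b\},e}=y_e$ are eighteen equations in twelve variables $t$ and six variables $y$. They hold at $t=0$, $\mathbf y=\mathbf 0$. Each edge $uv$ in $E_a\cup E_b$ joins a node $u$ of the first kind to a node $v$ of the second. At this solution,

$$df_{\{a,b\},e}=\begin{cases}\tfrac12\,dt_v,&e\in E_a,\\ \tfrac12\,dt_u,&e\in E_b,\\0,&e\in E_c.\end{cases}$$

In the kernel of the Jacobian, the third case for the three pairs forces $d\mathbf y=\mathbf 0$, and the first two then force every $dt$ to vanish. The Jacobian is therefore invertible, and the solution continues smoothly to all nearby systems.

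Now replace every zero coherence by $\varepsilon$. At the starting point, $\partial f_{\{a,b\},e}/\partial\varepsilon$ is $1$ on $E_c$ and $0$ elsewhere. Hence $y_e=\varepsilon+O(\varepsilon^2)$ and every $t$ equals $2\varepsilon+O(\varepsilon^2)$. For small $\varepsilon>0$ all the angles lie in $(0,\pi/2)$, and this remains true in a neighbourhood of that system. □

### Proof of Proposition 5

**Part (a).** Take three classes and one scale. Two of the three coherences have the same sign, say positive, so each pair contains a class with positive coherence. For that pair, (4) has an interval as its range. It approaches the positive coherence, and it approaches zero as $(\theta_1,\theta_2)\to(0,\pi/2)$. Every sufficiently small positive number therefore lies in all three ranges. Angles at different scales can be chosen separately, so the three transition sets have a common point.

**Part (b), five classes.** Among five classes, three have the same sign on edge 13. Two of these, $a$ and $a'$, also have the same sign on edge 12. Among the remaining three classes, two, $b$ and $b'$, have the same sign on edge 23. Changing the sign of one edge in all classes reflects every transition set in the same way, so we may suppose that these signs are positive. Name the classes so that $\rho_{a,13}<\rho_{a',13}$ and $\rho_{b,23}>\rho_{b',23}$.

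For $\{a,b\}$ use the angles $(t^2,\pi/2-\varepsilon,\theta)$ in (4), and for $\{a',b'\}$ use $(t^2,\pi/2-\varepsilon',\theta')$. Call the resulting vectors $\mathbf f$ and $\mathbf f'$. When $t=\varepsilon=\varepsilon'=0$ they trace the quarter ellipses

$$(0,\ \rho_{a,13}\cos\theta,\ \rho_{b,23}\sin\theta),\qquad(0,\ \rho_{a',13}\cos\theta',\ \rho_{b',23}\sin\theta').$$

These cross transversally at an interior point, since in squared coordinates they are crossing line segments.

At this crossing, consider the equations $f_{12}=f'_{12}=t$, $f_{13}=f'_{13}$ and $f_{23}=f'_{23}$. Their Jacobian in $(\varepsilon,\varepsilon',\theta,\theta')$ is block triangular and invertible. They have a solution for small $t>0$, with $\varepsilon=t/\rho_{a,12}+O(t^2)$ and $\varepsilon'=t/\rho_{a',12}+O(t^2)$ both positive. Two disjoint pairs therefore share a point.

**Part (b), four classes.** Choose $0<r_1<r_2<r_3<r_4<1$. Let $\boldsymbol\rho^{(c)}=(1-r_c)\mathbf I+r_c\mathbf x_c\mathbf x_c^\top$, where the vectors $\mathbf x_c$ are $(1,1,1)$, $(1,1,-1)$, $(1,-1,1)$ and $(-1,1,1)$. There are no zeros or ties. Any two classes have the same sign on one edge, and the other two have the opposite sign there. So disjoint sets of at most two classes have disjoint transition sets.

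For $a<b$, the correlation matrix corresponding to a point of $\mathcal T(\{a,b\})$ is the sum of two matrices. One is diagonal, with entries strictly between $1-r_b$ and $1-r_a$. The other is positive semidefinite of rank at most two, and so has a null vector. The smallest eigenvalue of the sum therefore lies strictly between $1-r_b$ and $1-r_a$.

For $a<b<c$ it follows that $\mathcal T(\{a,b\})$ and $\mathcal T(\{b,c\})$ are disjoint. Both kinds of failure described after Proposition 2 are excluded. □

### Proof of Proposition 6

There are at most $m-1$ switches. So at least $m^2-m+1$ blocks lie within one class, apart from $O(1)$ locations. By the mean and variance calculation in the proof of Proposition 1, all these blocks vote correctly with probability tending to one.

Their votes are shared among at most $m$ classes, and $m^2-m+1>m(m-1)$. Some class in $B$ therefore receives at least $m$ votes, whereas a class outside $B$ receives at most $m-1$. □
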